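# Direct Margin Maximization with ε-Relaxation Can Reach the Optimum

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The direct boosting method DMCBoost maximizes the average of the smallest margins by exact line searches, and it adds ±ε to a step in order to leave a corner. This device comes from network optimization, where its analysis depends on the network structure. We ask whether such steps can reach the optimum when that structure is absent. We show that (i) for every training set, number of classes and initial ensemble with positive objective value, and for every small fixed ε, some schedule of classifiers and signs converges to the exact optimum; and (ii) for every piecewise linear concave function that is bounded above, ε-relaxation can come within $O(\epsilon)$ of the maximum, and a simple randomized rule does so. For matrices with entries in $\{-1,0,1\}$ we give explicit polynomial bounds. The schedule matters: the greedy choice of classifier can fail for all small ε.

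**Categories and Subject Descriptors**

I.2 [Artificial Intelligence]: Learning

**Keywords**

Boosting; margin maximization; coordinate ascent; ε-relaxation; linear programming

## 1. INTRODUCTION

Boosting builds a weighted vote one weak classifier at a time, and large margins on the training examples help to explain its accuracy [7]. Margin objectives are not differentiable, so coordinate ascent can stop at a *corner*, a suboptimal point that no single coordinate improves [10].

Methods that maximize margins deal with corners in two ways. The first is to avoid them, by optimizing a smooth surrogate [6, 8, 9] or by re-solving a linear program over all selected classifiers [3]. These methods have convergence proofs, and for the minimum margin the required ensemble size is well understood [5].

The second way keeps both the objective and the single-coordinate step. DirectBoost [14] and its multi-class extension DMCBoost, due to Zhai, Xia and Wang [15], use Bertsekas's *ε-relaxation* [1]: a weight is set to the result of an exact line search, plus or minus ε. It is asserted in [15], without proof, that for small ε this can lead close to the optimum. The convergence theorems that we know for ε-relaxation concern duals of flow problems, in ordinary networks [1, 2] and in networks with gains [12]. For general linear programs, the relaxation method of Tseng and Bertsekas [11] moves several coordinates at once. Exact coordinate ascent is known to succeed on special classes of linear programs [4].

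The assertion is not obvious even if the classifiers and signs may be chosen with full knowledge of the optimum. The only freedom in a step is one sign. Each perturbation may lose value, and the line search may force a step that is arbitrarily long and gains almost nothing. Thus one cannot simply follow a direction of ascent in small increments.

In this paper, we prove that a successful schedule exists for the objective and the line search of [15], whenever the initial objective value is positive. It converges to the optimum itself although ε stays fixed. The proof also applies to every piecewise linear concave function. To our knowledge, this is the first guarantee for single-coordinate ε-relaxation that assumes nothing about the coefficient matrix.

Two ingredients have precedents. Passing to a direction of minimal support is standard in linear programming and is related to the elementary directions of [11]. Our use of the minus sign, to stop inside a flat segment, resembles the relative interior rule of Werner, Průša and Dlask [13].

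The general results are qualitative. Their constants come from a compactness argument, and we do not claim a faster way to solve the soft margin problem.

## 2. THE ε-RELAXATION METHOD

We are given examples $(x_1,y_1),\dots,(x_n,y_n)$ with labels in $\{1,\dots,K\}$, $K\ge2$, and a finite set $\mathcal H$ of weak classifiers. An *ensemble* is a list of terms $(h_t,\alpha_t)$ with real weights, not all zero. Its inference function is $f(x,y)=\sum_t\alpha_t1(h_t(x)=y)$. Fix $n'\le n$, and let $G$ be the average of the $n'$ smallest of the numbers

$$f(x_i,y_i)-\max_{y\ne y_i}f(x_i,y).$$

The objective of [15] is

$$g=\frac{G}{\sum_t|\alpha_t|}. \tag{1}$$

We write $g^*$ for its maximum over all ensembles.

### 2.1 Maximizing the Margin Objective

Given a classifier $h$, the *line search* returns a number $q^*$ that maximizes (1) when the term $(h,q^*)$ is appended. Ties are broken by any fixed rule. If the supremum is only approached as the weight tends to $+\infty$ or $-\infty$, the search may return any point on that side.

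A *relaxed round* appends $(h,q^*+\epsilon)$ or $(h,q^*-\epsilon)$. A *schedule* specifies the classifier and the sign in every round.

**THEOREM 1.** *For every training set, $\mathcal H$ and $n'$, and every initial ensemble with $g>0$, there is an $\epsilon_0>0$ with the following property. For each fixed $\epsilon\in(0,\epsilon_0)$, there is a schedule of relaxed rounds along which $g$ converges to $g^*$.*

*If the weights, the line search and the definition of $g^*$ are restricted to nonnegative numbers, the conclusion holds for every initial ensemble and every $\epsilon>0$.*

The proof is in Appendix A. Its idea is as follows. For $\rho<g^*$, the function $G-\rho\sum_t|\alpha_t|$ is a minimum of linear pieces, and some direction increases all of them. We choose such a direction with minimal support and only increase weights in that support. If the pieces stay close together, minimality forces them all to rise. If they spread apart, we obtain a problem with fewer pieces and use induction. The difficulty is that a long step can bring a discarded piece back down. Stopping ε short on long steps lets us keep such pieces above the ones that matter.

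### 2.2 Maximizing a General Piecewise Linear Objective

Let $A$ be any real matrix with $m$ columns, and suppose that

$$F(\alpha)=\min_i\,(A\alpha+b)_i,\qquad \alpha\in\mathbb R^m, \tag{2}$$

has a finite maximum $F^*$. A *relaxed move* on coordinate $j$ finds the maximizer of $F$ along that coordinate that is nearest to $\alpha_j$. It sets $\alpha_j$ to this value plus or minus ε. Algorithm 1 tries random sequences of such moves and keeps those that help.

---

**Algorithm 1** Randomized ε-relaxation.

1: **Input:** a point $\alpha$ and a number $\epsilon>0$.
2: **loop**
3: &emsp; $\alpha'\leftarrow\alpha$.
4: &emsp; **repeat**
5: &emsp;&emsp; Apply a relaxed move to $\alpha'$, with a uniformly random coordinate and sign.
6: &emsp; **until** a fair coin shows heads.
7: &emsp; **if** $F(\alpha')>F(\alpha)$ **then** $\alpha\leftarrow\alpha'$.
8: **end loop**

---

**THEOREM 2.** *For every matrix $A$ there is an integer $N$, independent of $b$ and ε, such that whenever $F(\alpha)<F^*-N\epsilon$, some sequence of at most $N$ relaxed moves increases $F$ by more than ε. Consequently, Algorithm 1 started at $\alpha^0$ attains $F\ge F^*-N\epsilon$ after at most*

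$$2(4m)^N\left\lceil\frac{F^*-F(\alpha^0)}{\epsilon}\right\rceil$$

*moves in expectation.*

Theorem 2 gives a rule for the margin problem that needs no knowledge of the optimum. Keep one weight per classifier and take $F(\alpha)=G(\alpha)-\max(\|\alpha\|_1-1,0)$, which has the form (2). If $g^*>0$, then $F^*=g^*$, and $G(\alpha)/\|\alpha\|_1\ge F(\alpha)$ whenever $F(\alpha)>0$.

The unnormalized minimum margin has coefficients in $\{-1,0,1\}$ for every $K$. For such matrices a different argument gives short schedules.

**THEOREM 3.**

*(i) Let $A$ have entries in $\{-1,0,1\}$, and let $\beta$ maximize (2). From any $\alpha^0$, some sequence of at most $2(\|\beta-\alpha^0\|_1/\epsilon+1)^2$ relaxed moves attains $F\ge F^*-2m\epsilon$.*

*(ii) Let $K=2$, $n'=1$ and $0<\delta<g^*<1$, and keep one weight per classifier. Suppose $\alpha^0$ has $T_0$ nonzero weights, and put $s=T_0+\lceil 8\delta^{-2}\ln(2n)\rceil$. For every $\epsilon>0$, some sequence of at most*

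$$\frac2\delta\left(\frac{\|\alpha^0\|_1}{\epsilon}+\frac{8s}{\delta}+1\right)^2$$

*relaxed moves for $G$ attains $G(\alpha)/\|\alpha\|_1\ge g^*-\delta$. Each of their line searches also maximizes this ratio.*

The bound in (ii) is polylogarithmic in $n$ and independent of $|\mathcal H|$. Its normalization differs from (1), because opposite weights on the same classifier cancel. Both normalizations appear in [15]. The schedules in Theorem 3 are steered by a known target.

## 3. EXAMPLES

Both examples have $K=2$ and $n'=1$. All margins listed are unnormalized.

### 3.1 Exact Steps Fail on a Whole Neighborhood

Take three examples and classifiers $h_1,h_2,h_3$, where $h_i$ errs only on example $i$. A term of weight $\pm t$ raises the mean margin by at most $t/3$, and equal positive weights attain this on every example. Hence $g^*=1/3$.

Give each classifier two terms, of weights $3/2$ and $-1/2$. The margins are $(1,1,1)$ and $g=1/6$. While $g>0$, an exact step of length $t$ raises the minimum margin by $t$. So the total length of any sequence of exact steps is at most $3/2$ times the initial gap between the mean and the minimum. From every ensemble near this one, all schedules of exact steps therefore keep $g$ near $1/6$.

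Now let $\epsilon<1$, and apply relaxed rounds cyclically with the plus sign. Measured from 1 in units of ε, the margins are

$$(0,0,0)\to(-1,1,1)\to(1,-1,3)\to(4,2,0)\to(1,5,3)\to\cdots$$

From the third round on, each round adds weight $3\epsilon$ and raises the minimum by ε. Thus $g\to1/3$.

### 3.2 Greedy Selection Fails for Every Small ε

Duplicate the three examples, and add a classifier $h_0$ that is right on the originals and wrong on the copies. Again $g^*=1/3$. Start with weight 1 on each of $h_1,h_2,h_3$ and weight $1/2$ on $h_0$. Let $\epsilon<1/2$. In every relaxed round, select the classifier whose line search gives the largest objective value, and choose the sign arbitrarily.

If $h_0$ has net weight $\eta$ with $0<|\eta|<1$, three examples have margin $1-|\eta|$. A step of either sign on $h_1$, $h_2$ or $h_3$ lowers one of them. The step $-\eta$ on $h_0$ strictly increases $g$ and is the result of its line search. So $h_0$ is selected, and afterwards $|\eta|=\epsilon$. This repeats forever, with

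$$g\le\frac{1-\epsilon}{4-\epsilon}<\frac14 .$$

## 4. CONCLUSION AND FUTURE WORKS

Exact line searches perturbed by a fixed $\pm\epsilon$ suffice to maximize the multi-class margin objective. They also suffice to maximize any piecewise linear concave function up to $O(\epsilon)$. Neither fact needs a network, but the coordinates must be chosen with care.

We have not found an efficient selection rule for general $K$ and $n'$. We also leave open the case of signed weights with initial value $g\le0$, and whether the accuracy in Theorem 2 can be bounded using only $m$ and the largest absolute entry of $A$.

## APPENDIX

## A. PROOF OF THEOREM 1

We first study sets that are closed under relaxed steps, with ε scaled to 1.

Let $A$ be a real matrix with finite nonempty row set $I$ and columns $A_j$. Let $L$ be its largest absolute entry, and $\kappa$ its smallest nonzero absolute entry ($\kappa=1$ if there is none). A subscript $P\subseteq I$ denotes restriction to the rows in $P$. Vector inequalities are coordinatewise.

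For a vector $z$, put $\varphi(z)=\min_iz_i$, and call row $i$ *minimal* if $z_i=\varphi(z)$. Define

$$C_j(z)=\sup\{t\ge0:\varphi(z+tA_j)\ge\varphi(z)\}=\min_{i:\,A_{ij}<0}\frac{z_i-\varphi(z)}{|A_{ij}|}, \tag{3}$$

where an empty minimum is $\infty$. If $C_j(z)>0$, then $A_{rj}\ge0$ for every minimal row $r$.

For $\theta\ge2$, a set $V\subseteq\mathbb R^I$ is *θ-stable at* $z\in V$ if the following two conditions hold.

**(a)** There is a minimal row $r$ such that, for every $j$ with $A_{rj}\ge0$, the set $V$ contains $z+\ell A_j$ for some real $\ell$ with $1\le\ell\le C_j(z)+1$.

**(b)** For every $j$ with $C_j(z)>\theta$, the set $V$ contains $z+\ell A_j$ for some real $\ell$ with $1\le\ell\le C_j(z)-1$.

We call $V$ *stable* if, for some θ, it is θ-stable at all its points.

A step in (a) lowers $\varphi$ by at most $L$, and a step in (b) does not lower it. Zero columns satisfy both conditions trivially. Stability is preserved by deleting columns, and by translating $V$ along the all-ones vector $\mathbf 1$.

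**LEMMA 1.**

*(i) Let $r$ be a minimal row of $z\in V$. Suppose that each $j$ with $A_{rj}\ge0$ has a real $t\in[0,C_j(z)]$ such that $z+(t+1)A_j\in V$ and, if $t\ge2$, also $z+(t-1)A_j\in V$. Then $V$ is 4-stable at $z$.*

*(ii) Suppose that $V$ is θ-stable at $z$ and all minimal rows of $z$ lie in $P$. Then the steps at $z$, restricted to $P$, satisfy (a) and (b) at $z_P$ for the matrix $A_P$, with $\theta+2$ in place of θ.*

PROOF. (i) Condition (a) is immediate. If $C_j(z)>4$, then $A_{rj}\ge0$. Take $\ell=t+1$ if $t<2$, and $\ell=t-1$ otherwise.

(ii) We have $\varphi(z_P)=\varphi(z)$, so $C_j(z)\le C_j(z_P)$. This gives (a) with the same row $r$. Suppose $C_j(z_P)>\theta+2$, so that $A_{rj}\ge0$. If $C_j(z)>\theta$, use the step from (b). Otherwise use the step from (a), whose length is at most $\theta+1<C_j(z_P)-1$. □

**LEMMA 2.** *For $k=1,2,\dots$, let $V^k\subseteq\mathbb R^I$ be θ-stable at each of its points with $\varphi\ge-k$. Suppose that $\varphi\le1$ on $V^k$, and that $V^k$ contains a point with $\varphi\ge0$. Then there is a nonempty $P\subseteq I$ such that*

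*(i) some nonempty set $V'\subseteq\mathbb R^P$ is stable for $A_P$ and has $\varphi\le1$;*

*(ii) for infinitely many $k$, one can choose points $z^k\in V^k$ so that the vectors $z_P^k$ are bounded.*

PROOF. We use induction on $|I|$ and ignore zero columns.

*Case 1: some nonzero column has no negative entry.*

Let $J\ne I$ be the set of rows where this column vanishes. From any point of $V^k$ with $\varphi\ge-k$, we may apply (b) along it indefinitely. This raises all rows outside $J$ without bound and fixes the rows in $J$. Since $\varphi\le1$, the set $J$ is nonempty, and eventually it contains all minimal rows.

Put $k'=k+\lceil L\rceil$ and

$$\hat V^k=\{z_J: z\in V^{k'},\ \varphi(z)\ge-k'\}.$$

By the preceding paragraph, each point of $\hat V^k$ has a representative $z$ whose minimal rows lie in $J$. Hence $\varphi\le1$ on $\hat V^k$. This set also contains a point with $\varphi\ge0$.

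If $\varphi(z_J)\ge-k$, the steps from such a representative keep $\varphi\ge-k'$. So $\hat V^k$ is $(\theta+2)$-stable at $z_J$, by Lemma 1(ii). The induction hypothesis applied to these sets gives both conclusions.

*Case 2: every nonzero column has a negative entry.*

Each $C_j$ is now finite and Lipschitz. Fix a nonprincipal ultrafilter on the positive integers. Limits in $k$ are taken along it, and statements about sequences, including boundedness, are meant for almost all $k$ in its sense.

A *state* is a sequence $\zeta=(z^k)$ with $z^k\in V^k$ and $\varphi(z^k)$ bounded. States exist by assumption. Two states are *close* if their difference is bounded. A column $j$ is *free* in $\zeta$ if $C_j(z^k)\to\infty$. Close states have the same free columns.

*Step 1: slides.* To *slide* along a free column $j$, apply (b) repeatedly to $z^k$ until $C_j\le\theta$. The value $\varphi$ never decreases, so (b) remains available. Each application lowers the rows with $A_{ij}<0$ by at least $\kappa$, so the process terminates. The result is a state, and it has two properties.

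First,

$$\text{every row with }A_{ij}\ne0\text{ ends with value at least }\varphi(z^k)+\kappa. \tag{4}$$

For positive entries this follows from $\ell\ge1$. For negative entries it follows from (3) and the bound $\ell\le C_j-1$ in the last application.

Second, the total length $\ell^k$ of the slide satisfies

$$C_j(z^k)-\frac{1+\theta L-\varphi(z^k)}{\kappa}\le\ell^k\le C_j(z^k). \tag{5}$$

The upper bound holds because $\varphi$ has not decreased. The lower bound holds because some row with $A_{ij}<0$ ends with value at most $1+\theta L$.

By (5), sliding close states along the same column gives close states. Thus any finite sequence of slides available from one state is available from every close state, with close results.

*Step 2: the set $P$.* Let $M(\zeta)$ be the set of rows that have a nonzero entry in a column of some finite sequence of slides from $\zeta$. Close states have the same $M$, and a slide cannot enlarge $M$.

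Choose a state $\zeta^*$ for which $M=M(\zeta^*)$ has the smallest size. Let $\mathcal E$ consist of all states close to the result of a finite, possibly empty, sequence of slides from $\zeta^*$. Then $\mathcal E$ is closed under slides and under passing to close states. By minimality, $M(\zeta)=M$ throughout $\mathcal E$.

Slides within $\mathcal E$ do not change rows outside $M$. Let $P$ be the set of those rows outside $M$ that have finite limits in $\zeta^*$. In every state of $\mathcal E$, the rows in $P$ have finite limits, and the rows outside $M\cup P$ tend to $+\infty$. The latter are therefore not minimal.

*Step 3: moving the minimum into $P$.* Let $\zeta\in\mathcal E$. Since $M$ is constant on $\mathcal E$, we can concatenate sequences of slides, one for each row of $M$, so that every row of $M$ is changed at least once. Apply (4) to the last slide that changes each row. All rows of $M$ then end with value at least $\varphi(z^k)+\kappa$.

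Hence either all minimal rows now lie in $P$, or $\varphi$ has risen by at least $\kappa$. The second alternative can occur only finitely many times, because $\varphi\le1$. It follows that $P\ne\emptyset$. It also follows that every state in $\mathcal E$ can be replaced by one in $\mathcal E$ that has the same $P$-coordinates and all its minimal rows in $P$.

*Step 4: the limit set.* Put

$$V'=\{\lim z^k_P:(z^k)\in\mathcal E\}.$$

Represent a point $z'\in V'$ by a state as in Step 3. This shows that $\varphi(z')\le1$. The row $r$ supplied by (a) at $z^k$ is the same for almost all $k$, and it is minimal in $z'$.

Columns that vanish on $P$ need no checking. Any other column $j$ is not free, since $P\cap M=\emptyset$. Thus $C_j(z^k)$ is bounded, and so are the lengths of the steps along $j$ supplied by Lemma 1(ii). These steps produce close states, which belong to $\mathcal E$.

Finally, $C_j(z_P^k)\to C_j(z')$ in $[0,\infty]$. Taking limits of the step lengths gives (a) and (b) at $z'$ with parameter $\theta+2$. This proves (i), and $\zeta^*$ gives (ii). □

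**LEMMA 3.** *If $Au>0$ for some $u\ge0$, then $\varphi$ is unbounded above on every nonempty stable set.*

PROOF. We use induction on $|I|$. Choose $u$ with minimal support, and delete all other columns. We claim that

$$v\ge0,\quad v\ne0,\quad Av=\lambda\mathbf 1\quad\Longrightarrow\quad\lambda>0. \tag{6}$$

Indeed, suppose $\lambda\le0$, and take the largest $s$ with $u-sv\ge0$. Then $A(u-sv)>0$, and $u-sv$ has smaller support than $u$.

Suppose that $\varphi$ is bounded above on a stable set $V$, and fix $z^0\in V$. Let

$$V^k=V\cap\{z^0+Av: v\ge0,\ \|v\|_1\ge k\}.$$

Each $V^k$ is stable with the same θ. Every row has a positive entry, so applying (a) $k$ times shows that $V^k$ is nonempty.

The spread $\max_iz_i-\min_iz_i$ tends to infinity uniformly over $z\in V^k$. Otherwise, a limit point of the corresponding vectors $v/\|v\|_1$ would be mapped by $A$ to some $\lambda\mathbf 1$. The upper bound on $\varphi$ would give $\lambda\le0$, contrary to (6).

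Translate each $V^k$ along $\mathbf 1$ so that $\sup\varphi=1$, and apply Lemma 2. By its part (ii) and the divergence of the spread, $P\ne I$. This is already impossible if $|I|=1$. Otherwise, since $A_Pu>0$, part (i) contradicts the induction hypothesis. □

**LEMMA 4.** *If $Au>0$ for some $u\ge0$, there is a number $D=D(A)>0$ with the following property. If $z^0\in V$, and $V$ is 4-stable at each of its points with $\varphi\ge\varphi(z^0)-D$, then $\varphi$ is unbounded above on $V$.*

PROOF. Otherwise, choose a counterexample $V^k$ for each $D=k+1$, and translate it so that $\sup\varphi=1$. These sets satisfy the hypotheses of Lemma 2. The resulting set $V'$ contradicts Lemma 3 for $A_P$. □

PROOF OF THEOREM 1.

*(i) The matrix.* A column is a pair $j=(h,\sigma)$ with $\sigma=\pm1$. For an ensemble, let $w_j$ be the total absolute weight of its terms with classifier $h$ and sign $\sigma$. A row $r$ consists of a set $B$ of $n'$ examples and a wrong label $l_i$ for each $i\in B$. Put

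$$a_{rj}=\frac{\sigma}{n'}\sum_{i\in B}\big[1(h(x_i)=y_i)-1(h(x_i)=l_i)\big].$$

Then $G(w)=\min_r(aw)_r$ and $g(w)=G(w)/\|w\|_1$. Every entry of $a$ is a multiple of $1/n'$.

Choose levels $0=\rho_0<\rho_1<\cdots$ that converge to $g^*$ and include every multiple of $1/n'$ in $[0,g^*)$. Let $A^{(k)}$ be obtained by subtracting $\rho_k$ from every entry of $a$, and put

$$F_k(w)=\varphi(A^{(k)}w)=G(w)-\rho_k\|w\|_1 .$$

An optimal ensemble $u$ satisfies $A^{(k)}u>0$. Let $D_k$ be the constant of Lemma 4 for $A^{(k)}$.

*(ii) One line search.* Suppose that $g(w)>\rho_{k-1}$. Let $r$ be a minimal row, and let $j=(h,\sigma)$ satisfy $a_{rj}\ge\rho_k$. Appending $(h,-\sigma s)$ with $s\ge0$ gives an objective value of at most

$$\frac{G(w)-s\rho_k}{\|w\|_1+s}.$$

This bound equals $g(w)>0$ at $s=0$ and is strictly decreasing. So the line search returns $\sigma t$ with $t\ge0$.

On $s\ge0$, the function $g(w+se_j)$ is a concave function divided by a positive affine one, so its superlevel sets are intervals. It is therefore nondecreasing up to any maximizer, and nondecreasing everywhere if it has none. In particular, it is nondecreasing on $[0,t]$.

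Differentiating shows that every slope of $G(w+se_j)$ on $[0,t]$ is at least $g(w)>\rho_{k-1}$. Each slope is a multiple of $1/n'$, and hence is at least $\rho_k$. Thus

$$F_k(w+te_j)\ge F_k(w). \tag{7}$$

*(iii) One stage.* Suppose we have reached an ensemble $w^0$ with $F_{k-1}(w^0)>D_k\epsilon$. Let $W$ be the set of ensembles reachable from $w^0$ by relaxed rounds, each of which starts at an ensemble satisfying

$$F_k(w)\ge F_k(w^0)-D_k\epsilon. \tag{8}$$

Appending terms never decreases $\|w\|_1$. Hence every $w\in W$ satisfying (8) has

$$F_{k-1}(w)=F_k(w)+(\rho_k-\rho_{k-1})\|w\|_1\ge F_{k-1}(w^0)-D_k\epsilon>0.$$

That is, $g(w)>\rho_{k-1}$, so (ii) applies to it.

By (7) and Lemma 1(i), the set $V=\{A^{(k)}w/\epsilon:w\in W\}$ is 4-stable wherever (8) holds. Lemma 4 shows that $F_k$ is unbounded on $W$. We can therefore reach, in finitely many rounds, an ensemble with

$$F_k>\max\{D_{k+1}\epsilon,\ F_k(w^0)\}.$$

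Throughout these rounds, $g>\rho_{k-1}$.

*(iv) The schedule.* Let $\epsilon_0$ be the initial value of $G$ divided by $D_1$. For $\epsilon<\epsilon_0$, stage 1 can begin, and the end of each stage satisfies the hypothesis of the next. Concatenating the stages gives $g\to g^*$.

For nonnegative weights, keep only the columns with $\sigma=+1$. Start the levels at $\rho_0=-2$, and include all multiples of $1/n'$ in $[-2,g^*)$. The inequality $t\ge0$ in (ii) now holds by definition. Since $F_0(w)\ge\|w\|_1$, finitely many rounds with the plus sign give $F_0>D_1\epsilon$. The rest is unchanged. The minus sign is used only when $t\ge2\epsilon$, so all weights remain nonnegative. □

## B. PROOF OF THEOREM 2

PROOF. Rescaling $\alpha$ and $b$, we may take $\epsilon=1$. Define $L$ and $\kappa$ as in Appendix A.

Suppose no $N$ works. For each $k$ there are then an offset $b^k$, defining a function $F^k$, and a point $\alpha^k$ such that, after adding a constant to $b^k$,

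- $F^k(\alpha^k)=0$ and $\max F^k>k$;
- every sequence of at most $k$ relaxed moves from $\alpha^k$ ends with $F^k\le1$.

Take limits along a nonprincipal ultrafilter. Let $P$ be the set of rows in which $A\alpha^k+b^k$ has a finite limit. It is nonempty, because the minimum is 0.

If $\beta^k$ maximizes $F^k$, then $A_P(\beta^k-\alpha^k)>0$ for almost all $k$. Hence the matrix $[A_P,-A_P]$ satisfies the hypothesis of Lemma 3.

Fix a sequence of $s$ coordinates and signs. For $k\ge s$, all values of $F^k$ along the resulting moves lie in $[-sL,1]$, and the line maxima are at most $1+L$. On the way to the nearest maximizer, $F^k$ rises with slope at least $\kappa$. So each move has length at most

$$1+\frac{1+L+sL}{\kappa}.$$

Thus the rows in $P$ remain bounded and all other rows tend to infinity. In particular, all minimal rows lie in $P$.

Let $V'$ be the set of limits of the $P$-rows after all such finite sequences. It is nonempty and has $\varphi\le1$. We check that it is stable.

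If a minimal row has nonnegative slope in a coordinate direction, the opposite direction cannot increase $F^k$. The nearest maximizer therefore lies at a nonnegative distance in the first direction. Hence Lemma 1(i) applies to the columns of $[A,-A]$, and Lemma 1(ii) restricts its steps to $P$. The minimal row and the signs used may be taken to be the same for almost all $k$. Passing to the limit shows that $V'$ is 6-stable at every point, contrary to Lemma 3.

For Algorithm 1, a trial equals a given sequence of $s\le N$ moves with probability $(4m)^{-s}\ge(4m)^{-N}$. At most $\lceil(F^*-F(\alpha^0))/\epsilon\rceil$ trials can gain more than ε. Each trial has two moves in expectation, so Wald's identity gives the bound. □

## C. PROOF OF THEOREM 3

PROOF. Fix a target $\beta$, and put

$$d(\alpha)=\|\beta-\alpha\|_1,\qquad \Phi(\alpha)=d(\alpha)+F(\beta)-F(\alpha),\qquad p=d(\alpha^0)/\epsilon .$$

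The function $F$ is 1-Lipschitz in the $\ell_1$ norm. Hence $\Phi\ge0$ and $\Phi(\alpha^0)\le2p\epsilon$.

Let $r$ be a minimal row at $\alpha$. Call coordinate $j$ *eligible* if $A_{rj}(\beta_j-\alpha_j)>2\epsilon$. Its nearest maximizer then lies at some distance $t\ge0$ in the direction of $\beta_j$, and $F$ has slope exactly 1 up to that point. Move by $t+\epsilon$ in this direction. This changes $F$ by at least $t-\epsilon$. There are two cases.

- If the move does not pass $\beta_j$, then $d$ falls by $t+\epsilon$, and $\Phi$ does not increase.
- If it passes $\beta_j$, then $d$ changes by $t+\epsilon-2|\beta_j-\alpha_j|$, and $\Phi$ falls by more than $2\epsilon$.

So there are at most $p$ moves of the second kind. Suppose that, for some $\gamma\in(0,1]$, we have $\Phi\ge\gamma d$ before every move. Then each run of moves of the first kind has length at most $2p/\gamma$. The total number of moves is at most

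$$p+(p+1)\frac{2p}{\gamma}\le\frac2\gamma(p+1)^2. \tag{9}$$

*(i)* While $F(\alpha)<F(\beta)-2m\epsilon$, we have

$$\sum_jA_{rj}(\beta_j-\alpha_j)\ge F(\beta)-F(\alpha)>2m\epsilon .$$

So an eligible coordinate exists, and $\Phi\ge d$. Apply (9) with $\gamma=1$.

*(ii)* Here $F=G$, and $A_{ij}=\pm1$ records whether classifier $j$ is right on example $i$. Since $g^*<1$, every column contains both signs. Thus $G$ has a single peak along each coordinate, with slope $+1$ before it and $-1$ after it.

Because $|G|\le\|\alpha\|_1$, the ratio $G/\|\alpha\|_1$ is nondecreasing before the peak and nonincreasing after it. On a coordinate line through the origin the ratio is constantly $-1$, and we give it that value at the origin too. This proves the last assertion of (ii).

As in [7], sample $\lceil8\delta^{-2}\ln(2n)\rceil$ signed classifiers from an optimal ensemble and average them. Hoeffding's inequality and a union bound give a vector $u$ with at most that many nonzero entries, with $\|u\|_1\le1$ and $G(u)\ge g^*-\delta/2$.

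Put $\Lambda=8s\epsilon/\delta$, $\beta=\Lambda u$ and $\rho=g^*-\delta$. Then

$$G(\beta)\ge\rho\Lambda+4s\epsilon .$$

Along our moves, $\alpha$ and $\beta$ differ in at most $s$ coordinates. If no coordinate is eligible, then $A_{rj}(\alpha_j-\beta_j)\ge|\alpha_j-\beta_j|-4\epsilon$ for each of them. Hence

$$G(\alpha)\ge G(\beta)+d-4s\epsilon\ge\rho\Lambda+d .$$

The right side is positive and at least $\rho\|\alpha\|_1$, so the required margin has been reached.

Until it is reached, an eligible coordinate therefore exists, and $G(\alpha)\le\rho\|\alpha\|_1\le\rho(\Lambda+d)$. This gives $\Phi\ge(1-\rho)d\ge\delta d$. Apply (9) with $\gamma=\delta$ and $p\le\|\alpha^0\|_1/\epsilon+8s/\delta$. □
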